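\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\Card}{\operatorname{\mathbf{Card}}}
\newcommand{\Tr}{\operatorname{\mathbf{Tr}}}

\begin{document}
\title{Sparse Recovery and Conic Programming without Kashin Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compressed Sensing, Semidefinite Programming, Signed Hypercube.}
\subjclass[2020]{94A12, 90C22, 05C50}

\begin{abstract}
We give an elementary proof that the semidefinite relaxation for the radius of a section of the $\ell_1$ ball loses a square root in the worst case, and no more. Kashin's theorem, the one deep ingredient of the known argument, is replaced by a scalar inequality summed over the vertices of a cube.
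\end{abstract}
\maketitle

\section{Introduction}
Fix a matrix $A\in\reals^{m\times n}$ of rank $m<n$. A signal $u\in\reals^n$ is \emph{decoded exactly} from the observations $Au$ if it is the only solution $x\in\reals^n$ of
\begin{equation}\label{eq:l1}
\begin{array}{ll}
\mbox{minimize} & \|x\|_1\\
\mbox{subject to} & Ax=Au.
\end{array}
\end{equation}
All signals with at most $S/4$ nonzero coefficients have this property when
\begin{equation}\label{eq:diam}
S(A)\equiv\max_{Ax=0,\ x\neq0}\frac{\|x\|_2}{\|x\|_1}\leq\frac1{\sqrt S},
\end{equation}
but this condition is hard to test. The main result of \citet[Prop.~4.3--4.5]{dAsp11}, which reappears with the same proofs in \citet[\S2.2]{Barr18}, measures how much of it a semidefinite relaxation can certify. It has two halves. The \emph{guarantee} says that under~\eqref{eq:diam} the relaxation proves $S(A)\leq S^{-1/4}$, and so certifies decoding up to a cardinality of order $\sqrt S$. The \emph{converse} says that the exponent $1/4$ cannot be improved.

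Our simplification is in the converse. The known argument bounds the relaxation in terms of $n$, and needs the theorem of \citet{Kash77} to turn this into a bound in terms of $S$. We use one explicit matrix instead, analyzed in Lemma~\ref{lem:cube}. No probability, volume estimate or net is left, and the worst case is determined within a factor tending to $\sqrt2$ (Theorem~\ref{th:main}). The guarantee already had a proof of a few lines, which we do not claim to shorten. We write it out in full, and correct a factor $4$ in its published statement. No proof below relies on a cited result.

\section{Sparse recovery conditions}
We need one fact about problem~\eqref{eq:l1}, due to \citet{Kash07}. The argument is the standard one, see also \citet{Zhan08} and \citet[\S III]{Tang10}.

\begin{lemma}\label{lem:rec}
If $4\Card(u)\,S(A)^2\leq1$, then $u$ is decoded exactly.
\end{lemma}
\begin{proof}
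Suppose $Ah=0$, $h\neq0$ and $\|u+h\|_1\leq\|u\|_1$. Let $I$ be the support of $u$, which cannot be empty, let $J$ be its complement and $k=\Card(u)$. Then $\|h_J\|_1\leq\|u\|_1-\|u+h_I\|_1\leq\|h_I\|_1$, so
\[
\|h\|_1\leq2\|h_I\|_1\leq2\sqrt k\,\|h_I\|_2\leq2\sqrt k\,\|h\|_2.
\]
The first inequality is strict if $h_J=0$ and the last is strict otherwise. Hence $4kS(A)^2>1$.
\end{proof}

\section{Tractable bounds}
Any computable upper bound on $S(A)$ turns Lemma~\ref{lem:rec} into a test for sparse recovery.

\subsection{Semidefinite relaxation}
Write $\|X\|_1=\sum_{i,j}|X_{ij}|$. The relaxation studied by \citet{dAsp11}, and used earlier by \citet[\S V]{Tang10}, is
\begin{equation}\label{eq:sdp}
\begin{array}{rll}
SDP(A)\equiv&\mbox{max.}&\Tr X\\
&\mbox{s.t.}&\Tr(A^TAX)=0,\quad\|X\|_1\leq1,\quad X\succeq0,
\end{array}
\end{equation}
over symmetric $n\times n$ matrices $X$. The next statement is the guarantee. The column estimate in its proof is that of \citet[Prop.~4.4]{dAsp11}.

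\begin{proposition}\label{prop:perf}
If $A$ satisfies~\eqref{eq:diam} for some $S>0$, then
\[
S(A)\leq\sqrt{SDP(A)}\leq S^{-1/4}.
\]
The relaxation certifies exact decoding of every signal $u$ such that
\begin{equation}\label{eq:test}
4\Card(u)\,SDP(A)\leq1,
\end{equation}
and in particular of every signal with $\Card(u)\leq\sqrt S/4$.
\end{proposition}
\begin{proof}
If $Ax=0$ and $\|x\|_1=1$, then $xx^T$ is feasible with trace $\|x\|_2^2$, so $S(A)^2\leq SDP(A)$. If $X$ is feasible, then $\|AX^{1/2}\|_F^2=\Tr(A^TAX)=0$. The columns $X_i$ of $X$ therefore lie in the nullspace of $A$, and
\[
\Tr X\leq\sum_{i}\|X_i\|_2\leq\frac1{\sqrt S}\sum_i\|X_i\|_1\leq\frac1{\sqrt S}.
\]
The claims on decoding now follow from Lemma~\ref{lem:rec}.
\end{proof}

The cardinality printed in \citet[Prop.~4.3]{dAsp11} is $\sqrt S$, whereas the proof given there yields $\sqrt S/4$. The printed version is false. Indeed $A=(1\ \ 2)$ satisfies~\eqref{eq:diam} with $S=9/5$, and $u=(1,0)$ has cardinality below $\sqrt S$, yet~\eqref{eq:l1} returns $(0,1/2)$.

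Nor can the factor $4$ in~\eqref{eq:test} be lowered. Suppose the nullspace of $A$ is spanned by a vector $x$ with $k$ entries equal to $1/k$ followed by $N$ entries equal to $1/N$. The feasible points of~\eqref{eq:sdp} are multiples of $xx^T$, so $4k\,SDP(A)=1+k/N$, which tends to $1$ as $N$ grows. If $u$ keeps the first $k$ entries of $x$ and is zero elsewhere, then $u$ and $u-x$ have the same observations and the same $\ell_1$ norm, so $u$ is not decoded exactly.

\subsection{Limits in terms of the dimension}
For comparison with the next section, we recall the bound of \citet[Prop.~4.5]{dAsp11} and its proof.

\begin{proposition}\label{prop:dim}
If $n=2m$, then $SDP(A)\geq1/\sqrt{2n}$, so~\eqref{eq:test} requires $\Card(u)\leq\sqrt m/2$.
\end{proposition}
\begin{proof}
The orthogonal projector $Q$ onto the nullspace has trace $m$, and $\|Q\|_1\leq n\|Q\|_F=n\sqrt m$. Thus $Q/\|Q\|_1$ is feasible, with trace at least $\sqrt m/n$.
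\end{proof}

This alone does not prove the converse, since it is compatible with $SDP(A)=S(A)^2$ whenever $S(A)^2\geq1/\sqrt{2n}$. To match the guarantee, it must be applied to a matrix with $S$ proportional to $n$. The existence of such matrices is Kashin's theorem, whose usual proofs pick a random subspace and use nets or volume ratios \citep{Kash77,Szar78}. The explicit subspaces of \citet{Guru07} reach $S=n^{1-o(1)}$, using expander codes. The same pattern, a square root guarantee together with a limit of order $\sqrt m$, was found earlier by \citet{Judi08} for a linear programming test.

\section{Geometric bounds}
The converse compares $SDP(A)$ with $S$ only, so we are free to take $n$ very large. We use this freedom to make the projector $Q$ sparse, with about $2S$ nonzero entries per row. Sparsity keeps $\|Q\|_1/\Tr Q$ small, and it also lets us bound the radius of the section by counting.

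\subsection{An explicit section}
Following \citet[Lemma~2.2]{Huan19}, define symmetric matrices $W_d$ of size $2^d$ by
\[
W_0=(0),\qquad W_d=\begin{pmatrix}W_{d-1}&\idm\\ \idm&-W_{d-1}\end{pmatrix}.
\]
Fix $d\geq1$, write $W=W_d$, and index its rows and columns by the vertices of the cube $\{0,1\}^d$. We write $i\sim j$ when $i$ and $j$ differ in exactly one coordinate. By induction, $W^2=d\,\idm$, with $W_{ij}=\pm1$ if $i\sim j$ and $W_{ij}=0$ otherwise. Two distinct vertices have two common neighbors if they differ in exactly two coordinates, and none otherwise.

Our coding matrix is
\[
A_d=\begin{pmatrix}W&-\sqrt d\,\idm\end{pmatrix},
\]
which has full rank, with $m=2^d$ and $n=2m$. Its nullspace consists of the pairs $(a,b)$ with $Wa=\sqrt d\,b$. Because $W^TW=W^2=d\,\idm$, such a pair also satisfies $\|a\|_2=\|b\|_2$ and $Wb=\sqrt d\,a$, so $(b,a)$ is in the nullspace too. The following lemma takes the place of Kashin's theorem.

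\begin{lemma}\label{lem:cube}
We have $S(A_d)\leq\sqrt{2/d}$.
\end{lemma}
\begin{proof}
Let $x=(a,b)$ be in the nullspace, with $\|a\|_2=\|b\|_2=1$ and, by symmetry, $\|a\|_1\leq\|b\|_1$. We must show that $\|x\|_1\geq\sqrt d$. Set $w=Wa=\sqrt d\,b$ and $t_i=\sum_{j\sim i}|a_j|$. At every vertex $i$,
\begin{equation}\label{eq:vertex}
w_i^2-|w_i|~\leq~t_i^2-\sum_{j\sim i}a_j^2~=\sum_{\substack{j\sim i,\ l\sim i\\ j\neq l}}|a_j||a_l|.
\end{equation}
Indeed, the left-hand side is nonpositive if $|w_i|\leq1$. Otherwise $1<|w_i|\leq t_i$, so it is at most $t_i^2-t_i$, and we use $|a_j|\geq a_j^2$.

Now sum~\eqref{eq:vertex} over $i$. Each ordered pair $(j,l)$ occurs at most twice, so
\[
d-\sqrt d\,\|b\|_1\leq2\|a\|_1^2.
\]
If $\|x\|_1<\sqrt d$, then $2\|a\|_1<\sqrt d$, and this gives $d\leq\sqrt d\,(\|a\|_1+\|b\|_1)<d$, a contradiction.
\end{proof}

Counting pairs of vertices through their common neighbors is the idea of \citet{Kova54}. A related fact, due to \citet{Boll16}, is that an induced subgraph of the cube on $N\leq d$ vertices has spectral radius at most $\sqrt{N-1}$ once $N$ is large. Lemma~\ref{lem:cube} can also be read as an uncertainty principle for a pair of orthonormal bases, a point of view on sparse recovery developed by \citet{Dono01} and, for the ratio of the $\ell_1$ and $\ell_2$ norms, by \citet{Band15}.

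\subsection{Connection with sparse recovery}
We can now state both halves of the result together.

\begin{theorem}\label{th:main}
Let $S>0$ and $d=\lceil2S\rceil$. Every matrix $A$ satisfying~\eqref{eq:diam} has
\[
S(A)^2\leq SDP(A)\leq\frac1{\sqrt S},
\]
and the test~\eqref{eq:test} certifies exact decoding up to cardinality $\sqrt S/4$. Conversely, the matrix $A_d$ has $n=2m$, satisfies~\eqref{eq:diam}, and
\[
SDP(A_d)\geq\frac1{1+\sqrt{\lceil2S\rceil}}.
\]
It decodes all signals of cardinality at most $S/4$, but the test certifies no cardinality above $(1+\sqrt{\lceil2S\rceil})/4$.
\end{theorem}
\begin{proof}
The first part is Proposition~\ref{prop:perf}. The matrix $A_d$ satisfies~\eqref{eq:diam} by Lemma~\ref{lem:cube}, hence decodes up to cardinality $S/4$ by Lemma~\ref{lem:rec}. The symmetric matrix
\[
X=\begin{pmatrix}\sqrt d\,\idm&W\\ W&\sqrt d\,\idm\end{pmatrix}
\]
satisfies $A_dX=0$ and $X^2=2\sqrt d\,X$, so $X\succeq0$. Since $\Tr X=n\sqrt d$ and $\|X\|_1=n(\sqrt d+d)$, the point $X/\|X\|_1$ is feasible in~\eqref{eq:sdp}, with trace $1/(1+\sqrt d)$.
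\end{proof}

In the worst case, the certified cardinality thus lies between $\sqrt S/4$ and $(\sqrt2+o(1))\sqrt S/4$. Taking $S=k^2$ shows that the test can fail at cardinality $k=\sqrt S$ for every integer $k\geq1$, so the correction made after Proposition~\ref{prop:perf} is needed for large $S$ as well. The proofs apply unchanged to the linear programming bound of \citet{dAsp11}, in which $X$ is any square matrix with $AX=0$ and $\|X\|_1\leq1$.

Graphs derived from the cube have been used before to produce gaps for a similar relaxation, that of sparse PCA \citep[\S5]{Chan15}. Here the cost of using the cube is that $n=2^{d+1}$ is exponential in $S$. This is irrelevant to the optimality of the bound $S^{-1/4}$. To see that the same loss occurs for a \emph{random} matrix with $n=2m$, where $S$ is proportional to $n$, one should still combine Proposition~\ref{prop:dim} with Kashin's theorem.

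\end{document}
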